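# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR TRUST REGION TIMESTEP SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Levenberg–Marquardt method whose parameter is halved or doubled by a ratio test is also an adaptive timestepping scheme for a gradient ODE. Its convergence was studied in [D. J. Higham, *SIAM J. Numer. Anal.*, 37 (1999), pp. 194–210]. We replace that analysis by a short, direct argument. For a $C^2$ objective, a bounded sequence of nonstationary iterates has a stationary accumulation point. Suppose that the Hessian is Lipschitz near this point and that its smallest eigenvalue there is at least the algorithm's safeguard constant. Then the whole sequence converges, the ratio of successive errors lies between two positive multiples of $2^{-k}$, and the $k$th error is $2^{-k^2/2+O(k)}$. The 1999 theorem is false as printed. We show by example that two of its conclusions must be weakened and that neither of our two local hypotheses can be omitted.

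**Key words.** global convergence, gradient system, Levenberg–Marquardt, regularized Newton method, superlinear convergence

**AMS subject classifications.** 65K10, 65L06

## 1. Introduction.

Minimizing a function $f:\mathbb R^m\to\mathbb R$ is closely linked to integrating the gradient system

$$x'(t)=-\nabla f(x(t)) \tag{1.1}$$

to steady state, since $f$ cannot increase along a solution and the steady states are the zeros of $\nabla f$.

Higham [5] studied an algorithm, described earlier by Fletcher [4, pp. 102–103], that serves both purposes. It takes Newton steps $\delta_k$ with the Hessian shifted by $\nu_kI$, and adjusts $\nu_k$ according to the ratio $r_k$ of actual to predicted decrease. No step is tried unless every eigenvalue of the shifted Hessian is at least a fixed $\epsilon>0$.

The main result is [5, Theorems 3.4 and 3.5], restated as [5, Theorem 4.2]. For $f\in C^2$ and a bounded sequence of nonstationary iterates $x_k$, it asserts that some accumulation point $x^\infty$ has zero gradient and positive semidefinite Hessian. When that Hessian is positive definite, it further asserts, with $e_k:=\|x_k-x^\infty\|$ and positive constants, that

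$$\delta_k\to0,\qquad \nu_k\to0,\qquad r_k\to1, \tag{1.2}$$

$$\frac{\bar C}{2^k}\le\frac{e_{k+1}}{e_k}\le\frac{\widehat C}{2^k},\qquad e_k\le\frac{C}{2^{k^2/3}},\qquad \sup_k\frac{e_{k+1}}{e_k^2}=\infty, \tag{1.3}$$

$$e_k\ge\frac{\widetilde C}{2^{k^2/2}}. \tag{1.4}$$

This statement is false as it stands. We prove it with the following four amendments, and Appendix A shows that none of them can be left out.

1. The Hessian at $x^\infty$ need not be semidefinite (Example A.1). We give instead a lower bound on its eigenvalues, which that example attains.
2. For (1.2) and (1.3), we require the smallest eigenvalue $\lambda$ of $\nabla^2f(x^\infty)$ to be at least $\epsilon$ (Example A.2). This makes precise the requirement in [5] that $\epsilon$ be small.
3. We also require $\nabla^2f$ to be Lipschitz near $x^\infty$ (Example A.3), as the proof in [5] does implicitly. When $\lambda>\epsilon$, we obtain (1.2) without this condition.
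4. The bound (1.4) needs an extra factor $c^k$ with $c>0$ (Example A.4).

The proof in [5] separates bounded from unbounded $\nu_k$ and argues by contradiction in each case, using the trust region subproblem. It then compares the step with Newton's, invokes Newton's quadratic convergence, and solves a nonlinear recurrence in an appendix. We need none of these ingredients. One estimate for $r_k$ shows that $\nu_k$ is always bounded and gives global convergence. One identity for the error then gives convergence of the whole sequence and both sides of the rate.

Several of our tools are familiar. The formula for the predicted decrease appears in [5, (3.30)], where it is used only near a minimizer, and in Kanzow and Steck [6, (8)]. Bounding the parameter and then using the decrease in $f$ is the usual pattern for adaptive regularization; see Cartis, Gould, and Toint [2] and Ueda and Yamashita [12]. The error identity is a shifted form of the textbook one for Newton's method [3], and related upper bounds occur in Kelley and Keyes [7] and Pollock [10]. The simplification here comes from reading that identity as a two-sided bound and measuring $e_k$ against $\nu_k$.

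The closest later global analysis that we know is [6, section 3]. It allows general bounded Hessian approximations, uses a different acceptance test, and gives no local rate. Other variants are analyzed in [8, 11, 12]. We know of no other proof of (1.3) for the present algorithm.

Section 2 introduces the step. Section 3 defines the algorithm and contains the proofs, which use only calculus and elementary linear algebra. Section 4 gives the timestepping version.

## 2. Numerical methods.

Write $f_k:=f(x_k)$, $g_k:=\nabla f(x_k)$, and $G_k:=\nabla^2f(x_k)$. We use the Euclidean norm and its induced matrix norm, and $\lambda_{\min}$ denotes the smallest eigenvalue. The quadratic Taylor model at $x_k$ is

$$q_k(\delta):=f_k+g_k^T\delta+\tfrac12\delta^TG_k\delta,$$

and the Levenberg–Marquardt step with parameter $\nu_k>0$ is defined by

$$(G_k+\nu_kI)\delta_k=-g_k. \tag{2.1}$$

The same step arises from (1.1). The implicit Euler increment satisfies $\delta=-\Delta t_k\nabla f(x_k+\delta)$, and replacing the gradient by $g_k+G_k\delta$ gives (2.1) with $\nu_k=1/\Delta t_k$.

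## 3. A trust region algorithm.

### 3.1. The algorithm.

The following is [5, Algorithm 3.3]. The data are $x_0\in\mathbb R^m$, $\nu_0>0$, and $\epsilon>0$.

**ALGORITHM 3.1.** *For $k=0,1,2,\dots$:*

1. *If $\lambda_{\min}(G_k+\nu_kI)\ge\epsilon$, solve (2.1) and put*
$$\Delta q_k:=f_k-q_k(\delta_k),\qquad r_k:=\frac{f_k-f(x_k+\delta_k)}{\Delta q_k}.$$
*Otherwise put $\delta_k:=0$ and $r_k:=-1$.*
2. *Put $x_{k+1}:=x_k+\delta_k$ if $r_k>0$, and $x_{k+1}:=x_k$ otherwise.*
3. *Put*
$$\nu_{k+1}:=\begin{cases}2\nu_k,& r_k<\frac14,\\ \nu_k,&\frac14\le r_k\le\frac34,\\ \nu_k/2,& r_k>\frac34.\end{cases}$$

We call step $k$ *admissible* if it passes the eigenvalue test, and *accepted* if $r_k>0$. Accepted steps are admissible. A step that is not accepted leaves $x_k$ unchanged and doubles $\nu_k$. On every step, $\|\delta_k\|\le\|g_k\|/\epsilon$.

**ASSUMPTION 3.2.** *The sequence $\{x_k\}$ is infinite and bounded, $g_k\ne0$ for all $k$, and $f$ is $C^2$ on an open set containing the closure $K$ of $\{x_k\}$.*

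This is the hypothesis of [5]. There $f$ is said to be $C^2$ on a bounded set containing the iterates, and this must cover their accumulation points for the conclusions to have meaning.

### 3.2. Motivation for the proof.

For $f(x)=\frac12\lambda x^2$ with $\lambda\ge\epsilon$, every step has $r_k=1$, so

$$\nu_k=\frac{\nu_0}{2^k},\qquad \frac{e_{k+1}}{e_k}=\frac{\nu_k}{\nu_k+\lambda}.$$

The rate can be read off from these formulas. For general $f$, we show that short admissible steps still have $r_k$ close to 1. The second formula survives as a pair of inequalities, perturbed by the variation $\eta_k$ of the Hessian between $x_k$ and $x^\infty$. It then remains only to check that $\eta_k/\nu_k\to0$.

### 3.3. Convergence analysis.

Let Assumption 3.2 hold. Since $K$ is compact, there is a common bound $M$ for all $\|g_k\|$ and $\|G_k\|$. For the same reason, the nondecreasing function

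$$\omega(t):=\max\{\|\nabla^2f(y)-\nabla^2f(x)\|:\ x\in K,\ \|y-x\|\le t\}$$

is defined for small $t\ge0$ and tends to zero with $t$. Fix $\rho>0$ in this range with $\omega(\rho)<\epsilon/4$.

**LEMMA 3.3.** *Under Assumption 3.2, every admissible step satisfies $\Delta q_k\ge\frac12\epsilon\|\delta_k\|^2>0$. If also $\|\delta_k\|\le\rho$, then*

$$|r_k-1|\le\omega(\|\delta_k\|)/\epsilon<\tfrac14 .$$

*Proof.* Since $g_k\neq0$, we have $\delta_k\ne0$. Eliminating $g_k$ by (2.1),

$$\Delta q_k=\tfrac12\delta_k^T(G_k+\nu_kI)\delta_k+\tfrac12\nu_k\|\delta_k\|^2\ge\tfrac12\epsilon\|\delta_k\|^2 .$$

If $\|\delta_k\|\le\rho$, Taylor's theorem gives $|f(x_k+\delta_k)-q_k(\delta_k)|\le\frac12\omega(\|\delta_k\|)\|\delta_k\|^2$. Divide by $\Delta q_k$. ∎

**THEOREM 3.4.** *Under Assumption 3.2, the sequence $\{\nu_k\}$ is bounded and the set $\mathcal S:=\{k:r_k\ge\frac14\}$ is infinite. The iterates have an accumulation point $x^\infty$ with*

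$$\nabla f(x^\infty)=0,\qquad \lambda_{\min}(\nabla^2f(x^\infty))\ge\epsilon-\underline\nu,\qquad\text{where }\ \underline\nu:=\liminf_{k\in\mathcal S}\nu_k. \tag{3.1}$$

*In particular, $\nabla^2f(x^\infty)$ is positive semidefinite if $\underline\nu\le\epsilon$.*

*Proof.* Let $N:=M+\max(\epsilon,M/\rho)$. If $\nu_k\ge N$, then step $k$ is admissible and $\|\delta_k\|\le M/(\nu_k-M)\le\rho$, so $\nu_k$ is halved by Lemma 3.3. Hence $\nu_k\le\bar\nu:=\max(\nu_0,2N)$ for all $k$. Every step outside $\mathcal S$ doubles $\nu_k$, so $\mathcal S$ is infinite.

The sequence $f_k$ is nonincreasing by Lemma 3.3, and $f$ is bounded on $K$, so $f_k-f_{k+1}\to0$. For $k\in\mathcal S$, Lemma 3.3 and (2.1) give

$$f_k-f_{k+1}\ge\frac\epsilon8\|\delta_k\|^2\ge\frac{\epsilon\,\|g_k\|^2}{8(M+\bar\nu)^2}. \tag{3.2}$$

Thus $g_k\to0$ along $\mathcal S$. Choose a subsequence of $\mathcal S$ on which $\nu_k\to\underline\nu$ and $x_k$ converges, and call the limit $x^\infty$. Then $\nabla f(x^\infty)=0$, and passing to the limit in the eigenvalue test completes (3.1). ∎

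In the next theorem $e_k>0$ holds automatically, because $g_k\ne0=\nabla f(x^\infty)$.

**THEOREM 3.5.** *Under Assumption 3.2, let $x^\infty$ be an accumulation point at which $\nabla f$ vanishes and $\nabla^2f$ is positive definite, with extreme eigenvalues $0<\lambda\le\Lambda$. Then $x_k\to x^\infty$ and $\delta_k\to0$. Moreover:*

(i) *If $\lambda>\epsilon$, then $r_k\to1$, $e_{k+1}/e_k\to0$, and there is an $a>0$ such that $\nu_k=a2^{-k}$ for all large $k$.*

(ii) *If $\lambda\ge\epsilon$ and $\nabla^2f$ is Lipschitz near $x^\infty$, then the conclusions of* (i) *hold, and there are constants $\bar C,\widehat C>0$ such that, for all $k$,*

$$\frac{\bar C}{2^k}\le\frac{e_{k+1}}{e_k}\le\frac{\widehat C}{2^k}, \tag{3.3}$$

$$\frac{e_0\,\bar C^{\,k}}{2^{k(k-1)/2}}\le e_k\le\frac{e_0\,\widehat C^{\,k}}{2^{k(k-1)/2}}. \tag{3.4}$$

*In this case $e_k\le C2^{-k^2/3}$ for some constant $C$, and $e_{k+1}/e_k^2\to\infty$.*

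*Proof.* Let $d_k:=x_k-x^\infty$, and choose $R\in(0,\rho]$ with $\omega(R)\le\lambda/3$. Whenever $e_k\le R$, put

$$\eta_k:=\max_{0\le t\le1}\|G_k-\nabla^2f(x^\infty+td_k)\|\le\omega(e_k)\le\lambda/3 .$$

The eigenvalues of $G_k$ then lie in $[\lambda-\eta_k,\Lambda+\eta_k]$. Also $\|G_kd_k-g_k\|\le\eta_ke_k$, because $g_k=\int_0^1\nabla^2f(x^\infty+td_k)d_k\,dt$. On an accepted step, (2.1) reads

$$(G_k+\nu_kI)\,d_{k+1}=\nu_kd_k+(G_kd_k-g_k).$$

Taking norms, every accepted step with $e_k\le R$ satisfies

$$\frac{\nu_k-\eta_k}{\nu_k+\Lambda+\eta_k}\le\frac{e_{k+1}}{e_k}\le\frac{\nu_k+\eta_k}{\nu_k+\lambda-\eta_k}. \tag{3.5}$$

*Step 1: the whole sequence converges.* Since $\nu_k\le\bar\nu$, the right-hand side of (3.5) is at most $(\bar\nu+\lambda/3)/(\bar\nu+2\lambda/3)<1$. Some iterate has $e_k\le R$. From then on, accepted steps contract the error by this fixed factor and the other steps leave it unchanged. By Theorem 3.4 infinitely many steps are accepted, so $e_k\to0$. Hence $\eta_k\to0$ and $\|\delta_k\|\le\|g_k\|/\epsilon\to0$.

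*Step 2: in case* (ii), *$\eta_k/\nu_k\to0$.* Here $\eta_k\le Le_k$ for some $L$ and all large $k$. Put $u_k:=e_k/\nu_k$. A step that is not accepted halves $u_k$. On an accepted step with $k$ large, (3.5) and $\nu_{k+1}\ge\nu_k/2$ give

$$u_{k+1}\le\frac{2e_{k+1}}{\nu_k}\le\frac{3e_k}{\lambda}\,(1+Lu_k).$$

Since $e_k\to0$, all late steps therefore satisfy $u_{k+1}\le\frac12u_k+3e_k/\lambda$. The last term tends to zero, so $u_k\to0$, and $\eta_k/\nu_k\le Lu_k\to0$.

*Step 3: the parameter is eventually halved on every step.* For large $k$,

$$\lambda_{\min}(G_k+\nu_kI)\ge\lambda+\nu_k-\eta_k\ge\epsilon .$$

The last inequality follows from $\eta_k\to0$ in case (i) and from Step 2 in case (ii). So all late steps are admissible, and Lemma 3.3 gives $r_k\to1$. All late steps are therefore accepted and halve $\nu_k$, which gives $\nu_k=a2^{-k}$. By (3.5), $e_{k+1}/e_k\to0$.

*Step 4: the rate in case* (ii). Multiply (3.5) by $2^k=a/\nu_k$ and use Step 2 to obtain

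$$\frac a\Lambda-o(1)\le 2^k\,\frac{e_{k+1}}{e_k}\le\frac a\lambda+o(1). \tag{3.6}$$

The middle term is positive for every $k$, so (3.3) follows. Multiplying the inequalities (3.3) for the indices $0,\dots,k-1$ gives (3.4). Thus $e_k=2^{-k^2/2+O(k)}$. Consequently $2^{k^2/3}e_k$ is bounded, and $e_{k+1}/e_k^2\ge\bar C/(2^ke_k)\to\infty$. ∎

This completes the proof of the amended theorem. The following remarks are by-products.

1. If $\lambda>\epsilon$, Step 2 can be skipped. Part (i) gives $e_{k+1}/e_k\to0$, so $e_k^\alpha=o(2^{-k})=o(\nu_k)$ for every $\alpha>0$. Step 4 therefore applies even if $\nabla^2f$ is only Hölder continuous near $x^\infty$.

2. If $0<\lambda<\epsilon$, the conclusions (1.2) and (1.3) fail on *every* run covered by Theorem 3.5. Late admissible steps have $\nu_k\ge\epsilon-\lambda-\eta_k$, and there are infinitely many of them. Hence $\nu_k\not\to0$, and so $r_k\not\to1$. The left-hand inequality in (3.5) also keeps $e_{k+1}/e_k$ away from zero.

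3. In case (ii), successive terms of $2^{k^2/2}e_k$ have ratio $\sqrt2\cdot2^ke_{k+1}/e_k$. By (3.6), the printed bound (1.4) holds if $\sqrt2\,a>\Lambda$ and fails if $\sqrt2\,a<\lambda$. By (3.4), it always holds with $k^2/2$ replaced by $bk^2$, for any $b>\frac12$.

4. Under Assumption 3.2 alone, *every* accumulation point is stationary. Let $0<\tau\le\epsilon\rho$. By (3.2) and uniform continuity of $\nabla f$ on $K$, there is a $k_0\in\mathcal S$ such that $\|g_{k+1}\|\le\tau$ for all $k\in\mathcal S$ with $k\ge k_0$. Suppose that $k>k_0$ and $\|g_k\|\le\tau$. Either step $k$ is inadmissible and $g_{k+1}=g_k$, or it is admissible with $\|\delta_k\|\le\rho$, and then $k\in\mathcal S$. In both cases $\|g_{k+1}\|\le\tau$. By induction this holds for all $k\ge k_0$, so $g_k\to0$.

## 4. Timestepping.

With $\Delta t_k=1/\nu_k$, Algorithm 3.1 becomes the adaptive linearized implicit Euler method of [5, Algorithm 4.1]. Theorems 3.4 and 3.5 then give the following corrected form of [5, Theorem 4.2].

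**THEOREM 4.1.** *Apply this method to (1.1), and let Assumption 3.2 hold. Then some accumulation point $x^\infty$ is a steady state. If $\lambda:=\lambda_{\min}(\nabla^2f(x^\infty))>0$, then $x_k\to x^\infty$ and $\delta_k\to0$. If $\lambda>\epsilon$, then also $r_k\to1$ and $\Delta t_k\to\infty$. If $\lambda\ge\epsilon$ and $\nabla^2f$ is Lipschitz near $x^\infty$, then all these limits hold, together with (1.3) and (3.4).*

The first two amendments have natural meanings here. In Example A.1 the numerical solution, like the exact one, stays on the stable manifold of a saddle, and the eigenvalue test cannot move it off. A related method designed to avoid saddles is studied in [1]. When $0<\lambda<\epsilon$, Remark 2 shows that the test limits admissible timesteps to $1/(\epsilon-\lambda)+o(1)$, so the timestep cannot grow as superlinear convergence requires.

## Appendix A. Counterexamples.

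Each example works for any $\epsilon>0$ and satisfies Assumption 3.2.

**Example A.1 (convergence to a saddle).** Let

$$f(y,z)=\tfrac12y^2+\tfrac14(z^2-1)^2,\qquad x_0=(1,0),\qquad\nu_0=1+\epsilon .$$

On the axis $z=0$, the function is quadratic, its gradient is $(y,0)$, and its Hessian is $\operatorname{diag}(1,-1)$. A step with $\nu_k=1+\epsilon$ is admissible, stays on the axis, and has $r_k=1$. The next step has $\nu_{k+1}=(1+\epsilon)/2$, so it is inadmissible and restores the parameter to $1+\epsilon$. Hence

$$x_{2j-1}=x_{2j}=\left(\Big(\frac{1+\epsilon}{2+\epsilon}\Big)^{j},\,0\right),\qquad j\ge1 .$$

The only accumulation point is the origin, where the Hessian is indefinite. The eigenvalue bound in (3.1) holds with equality. Any other $\nu_0$ also keeps the iterates on the axis.

The mechanism is the "hard case" of Moré and Sorensen [9], in which the gradient is orthogonal to the lowest eigenspace of the Hessian. The last paragraph of the proof of [5, Theorem 3.4] infers $\nu_k\to0$ from $r_k\to1$ along a subsequence, and this overlooks the doublings at the other indices.

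**Example A.2 (a minimizer with $\lambda<\epsilon$).** Let $f(x)=\epsilon x^2/4$ and $x_0=1$, with any $\nu_0$. An admissible step has $\nu_k\ge\epsilon/2$ and multiplies $x_k$ by $\nu_k/(\nu_k+\epsilon/2)\in[\frac12,1)$. By Theorem 3.4 the monotone sequence $x_k$ tends to the minimizer $0$. However, $\nu_k\not\to0$ and $e_k\ge2^{-k}$, so (1.2) and (1.3) fail.

**Example A.3 (a Hessian that is only continuous).** Fix $\lambda>\epsilon$ and write $s=\ln(1/|x|)$. Choose $f\in C^2(\mathbb R)$ with $f'(0)=0$ and, for $0<|x|\le\frac12$,

$$f'(x)=\lambda x(1+s^{-1}),\qquad\text{so that}\qquad f''(x)=\lambda(1+s^{-1}+s^{-2}),\qquad f''(0)=\lambda .$$

Start from $x_0=\frac13$, with any $\nu_0$. If $0<x_k\le\frac13$, then $s_k:=\ln(1/x_k)>1$, and an accepted step gives

$$\frac{x_{k+1}}{x_k}=\frac{\nu_k+\lambda s_k^{-2}}{\nu_k+\lambda(1+s_k^{-1}+s_k^{-2})}\in\Big[\frac1{3s_k^2},\,1\Big).$$

The iterates are therefore positive and nonincreasing, and by Theorem 3.4 they tend to $0$. Thus $s_k\to\infty$, and on every step

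$$0\le\sqrt{s_{k+1}}-\sqrt{s_k}\le\frac{\ln(3s_k^2)}{2\sqrt{s_k}}\to0 .$$

It follows that $\ln(1/e_k)=s_k=o(k^2)$, which rules out $e_k\le C2^{-k^2/3}$. In [5], the Lipschitz condition enters at (3.32), through the quadratic convergence of Newton's method.

**Example A.4 (failure of (1.4)).** Let $f(x)=\frac12\lambda x^2$ with $\lambda>\epsilon$, and take $x_0=1$ and $\nu_0=\lambda/2$. Every step is admissible with $r_k=1$, so $\nu_k=\lambda2^{-k-1}$ and $x_{k+1}=x_k/(1+2^{k+1})$. Hence

$$0<e_k\le2^{-k(k+1)/2},\qquad 2^{k^2/2}e_k\le2^{-k/2}\to0 .$$

The factor $\bar C^{\,k}$ in (3.4) is the one lost between (A.12) and (A.13) of [5].
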